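\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\rvec}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Be}{\operatorname{Beta}}
\newcommand{\Ga}{\operatorname{Gamma}}
\title{Plug-in Buehler limits for arbitrary systems:\\
a binomial bracket above a dimension-free sample threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Buehler lower limit for system reliability is defined by a global optimization with one variable for each component.
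We show that, for the plug-in ordering and sufficiently large samples, a single binomial calculation determines the answer to within one test outcome.
Let $T$ be the plug-in reliability of any binary system with independent components, and let $m$ be the smallest sample size among its relevant components.
For each $\alpha\le1/e$ there is a constant $K$, depending on $\alpha$ alone, such that whenever $mT\ge K$ the Buehler limit lies between the Clopper--Pearson limits for $mT$ and $\lceil mT\rceil$ successes in $m$ trials.
If $mT$ is also an integer, the limit is thus known exactly.
The threshold does not depend on the structure, the number of components or the other sample sizes, and data with few failures are included.
Consequently the Lindstrom--Madden rule, devised for series systems, has at least nominal coverage for every system with true reliability at least $2K/m$.
These results follow from a binomial tail bound with constant one for bounded multisample $U$-statistics, valid above the same threshold.
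The proof gives no numerical value of $K$; a weaker explicit certificate covers every sample size.
\end{abstract}
\noindent\textbf{Keywords:} system reliability; Buehler confidence limits; Lindstrom--Madden method; $U$-statistics; Stein's method.

\section{Introduction}
\label{sec:introduction}
Suppose that the components of a system have been tested separately, that the least tested component has had $50$ trials, and that substituting the observed success rates in the reliability polynomial gives $0.96$.
An engineer might treat this as $48$ successes in $50$ tests of the whole system and report the $90\%$ binomial limit $0.897$.
For series systems this shortcut is the Lindstrom--Madden rule.
It uses nothing about the structure beyond one point estimate, so there is little reason to expect it to be right for a large network.

The rigorous alternative is the construction of \citet{buehler1957}, which gives the largest valid lower limit that is a nondecreasing function of the point estimate.
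Its definition is a nonconvex optimization over all component reliabilities.
\citet{li2026} shows that an approximate optimizer can destroy coverage and gives a subdivision method that encloses the optimum.
That work implements the method for one and two components and identifies dimension as the main remaining obstacle.

In this paper, we prove that the shortcut and the optimization agree for every system, up to rounding of the equivalent success count, once that count exceeds a threshold depending only on the confidence level.
Write $T$ for the plug-in estimate, $m$ for the smallest sample size and $c_\alpha(w)$ for the $\alpha$ quantile of $\Be(w,m-w+1)$.
For $\alpha\le1/e$ and $mT\ge K(\alpha)$, the Buehler limit satisfies
\begin{equation}
c_\alpha(mT)\le L_\alpha\le c_\alpha(\lceil mT\rceil).
\label{eq:intro}
\end{equation}
There is no error term in \eqref{eq:intro}.
The number of components may be arbitrarily large relative to $m$, and the structure need not be monotone.

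The upper bound is elementary.
The lower bound says that no system gives $mT$ a heavier tail at level $\alpha$ than a single binomial component does.
We prove it for every multisample $U$-statistic whose kernel takes values in $[0,1]$ and uses one observation from each sample.
The classical argument for such statistics, by convex ordering, loses a constant factor in the tail probability.
A limit theorem cannot remove the loss either, because many systems are arbitrarily close to the binomial extreme.
Our proof measures the distance from that extreme by a variance deficit and shows that every approximation error is small \emph{relative to the deficit}, uniformly over systems.

Three consequences follow in the range of \eqref{eq:intro}.
First, one evaluation of the reliability polynomial encloses the Buehler limit to width $O(1/m)$, with no search over parameters.
Second, the Lindstrom--Madden rule has at least nominal coverage for arbitrary systems whose reliability is at least $2K(\alpha)/m$.
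Third, the plug-in ordering gives no credit for redundancy beyond its effect on $T$ and a rounding of one count, however accurately the optimization is solved.
The constant $K(\alpha)$ comes from a compactness argument, and we do not obtain its value.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:framework} gives the model and an explicit certificate for all sample sizes.
Section~\ref{sec:results} states the main results.
Sections~\ref{sec:comparison} and~\ref{sec:proof} prove the tail inequality.
Section~\ref{sec:numerical} gives numerical illustrations, and Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:literature}
\subsection{Reliability limits from component data}
The Lindstrom--Madden rule is described by \citet{lloydlipow1962}.
Its relation to optimal limits for series systems was studied by \citet{sudakov1974} and \citet{harrissoms1980}; see also the counterexamples in \citet{harrissoms1991}.
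These papers are the closest predecessors of \eqref{eq:intro}, and the idea of bracketing a Buehler limit by binomial limits at the smallest sample size is theirs.
That analysis uses the product form of series reliability.
For more general structures, the likelihood-ratio limits of \citet{madansky1965} and \citet{myhre1968} are calibrated asymptotically with the system held fixed, while \citet{bishop2020} give conservative limits for failure-free tests.

\subsection{Ordered limits and their computation}
Optimality of Buehler limits within a given ordering is treated by \citet{lloyd2003}.
Ordering by a point estimate is known to be inefficient in general \citep{kabaila2001}; our result identifies the resulting margin for every reliability structure.
Explicit Buehler limits with many nuisance parameters are available for the average success probability of independent trials \citep{mattner2015}, where the statistic and the target are both linear.
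The certificates of \citet{li2026} apply to any ordering and any sample size.
They can reach any prescribed width for coherent binomial systems, but the bound on the number of subdivisions is exponential in the number of components.

\subsection{Tail inequalities}
\citet{hoeffding1963} represented a $U$-statistic as an average of sums of independent variables, so that bounds on convex functions pass from sums to $U$-statistics.
\citet{bentkus2004} used piecewise linear convex functions to bound tails by $e$ times a binomial tail.
Proposition~\ref{prop:explicit} below is a direct application of these two ideas.

For a single mean, exact extensions of the binomial test have recently been established by \citet{vlassis2026} and \citet{zhu2026}.
The latter certify a $p$-value by taking the minimum of two integrals of a likelihood ratio.
Our function \eqref{eq:g} is a smoothed version of such a minimum, and the first half of the proof of Proposition~\ref{prop:poisson} adapts their certificate to a Poisson process.
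These results concern independent observations, or observations with a bounded leave-one-out conditional mean, and do not apply to the overlapping terms of a $U$-statistic.
We also use the binomial Stein operator \citep{stein1986,ehm1991}, the orthogonal decomposition of \citet{hoeffding1948} and \citet{efron1981}, and a stability estimate of the kind introduced by \citet{friedgut2002}.
The new step is the dimension-free expansion in Proposition~\ref{prop:expansion} and the determination of its sign.

\section{Statistical formulation}
\label{sec:framework}
\subsection{The observation model and the ordered limit}
Let $Z_{ij}$, $1\le i\le d$, $1\le j\le n_i$, be independent, with $Z_{ij}$ drawn from a law $P_i$ on an arbitrary measurable space.
For a measurable kernel $\varphi$ with values in $[0,1]$, put
\begin{equation}
R=\E\varphi(Z_{11},\ldots,Z_{d1}),\qquad
T=\frac1{n_1\cdots n_d}\sum_{j_1,\ldots,j_d}\varphi(Z_{1j_1},\ldots,Z_{dj_d}),\qquad
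m=\min_i n_i.
\label{eq:model}
\end{equation}
An observation may be a component state, a lifetime, or the joint state of dependent components that are tested together.

A \emph{binary system} is the case in which $Z_{ij}$ is Bernoulli with mean $r_i$ and $\varphi:\{0,1\}^d\to\{0,1\}$ depends on every coordinate.
Components on which $\varphi$ does not depend affect neither $R$ nor $T$ and are discarded first.
Then $R=f(\rvec)$ for the reliability polynomial $f$, and $T=f(X_1/n_1,\ldots,X_d/n_d)$ for the success counts $X_i$.
As in \citet{li2026}, the Buehler limit at the observation $x$ is
\[
L_\alpha(x)=\inf\{f(\rvec):\rvec\in[0,1]^d,\ G_x(\rvec)>\alpha\},
\qquad
G_x(\rvec)=\Prb_{\rvec}\{T(X)\ge T(x)\}.
\]

For real $0<w\le m$, let $c_\alpha(w)$ be the $\alpha$ quantile of $\Be(w,m-w+1)$, and put $c_\alpha(0)=0$.
This function is continuous and strictly increasing.
At an integer it is the lower limit of \citet{clopper1934} for $w$ successes in $m$ trials.
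We call $c_\alpha(mT)$ the Lindstrom--Madden limit.

\subsection{A certificate for every sample size}
Call $(Z_{1j},\ldots,Z_{dj})$ the $j$th \emph{row}, for $j\le m$.
Given the data, draw independent Bernoulli variables whose means are the values of $\varphi$ on the $m$ rows.
Their sum $S_R$ has law $\Bin(m,R)$.
Since $T$ is invariant under permutations within each sample,
\begin{equation}
\E(S_R\mid T)=mT.
\label{eq:convex}
\end{equation}
For $0<w\le m$, define
\[
\overline G(w,R)=\min_{j\in\mathbb Z,\ 0\le j<w}\frac{\E(S_R-j)_+}{w-j},
\qquad
\ell_\alpha(w)=\sup\{R:\overline G(w,R)\le\alpha\},
\]
and put $\ell_\alpha(0)=0$.

\begin{proposition}[Explicit enclosure]
\label{prop:explicit}
For every binary system, every observation and every $\alpha\in(0,1)$,
\[
\ell_\alpha(mT(x))\le L_\alpha(x)\le c_\alpha(\lceil mT(x)\rceil).
\]
\end{proposition}
\begin{proof}
Put $w=mT(x)$; the case $w=0$ is immediate.
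Markov's inequality, Jensen's inequality and \eqref{eq:convex} give $G_x(\rvec)\le\overline G(w,f(\rvec))$.
The right side is continuous and nondecreasing in $f(\rvec)$, which proves the lower bound.

Choose $i$ with $n_i=m$.
Because $\varphi$ depends on coordinate $i$, the other reliabilities can be set to zero or one so that the system state equals the state of component $i$ or its complement.
On this edge of the cube, $R$ takes every value in $[0,1]$ and $mT(X)\sim\Bin(m,R)$.
Hence $G_x>\alpha$ there whenever $R>c_\alpha(\lceil w\rceil)$.
\end{proof}

The lower endpoint in Proposition~\ref{prop:explicit} replaces a binomial quantile by the mean beyond that quantile.
At a fixed $T\in(0,1)$ its loss is therefore of order $m^{-1/2}$, the same order as the confidence margin.
The main theorem removes this loss.

\section{Reduction to one binomial sample}
\label{sec:results}
\subsection{The tail inequality and the Buehler limit}
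\begin{theorem}[Binomial tail bound for multisample statistics]
\label{thm:tail}
For every $\alpha\in(0,1/e]$ there is a finite $K=K(\alpha)$ with the following property.
In the model \eqref{eq:model}, for every $d$, kernel, choice of laws and choice of sample sizes, and for every real $w\in[K,m]$,
\begin{equation}
R\le c_\alpha(w)\quad\Longrightarrow\quad\Prb(mT\ge w)\le\alpha.
\label{eq:tail}
\end{equation}
For $\alpha\in(1/e,1/2)$, the same assertion holds with the range $w\in[K,m-K]$.
\end{theorem}

The proof occupies Sections~\ref{sec:comparison} and~\ref{sec:proof}.
A single Bernoulli sample gives equality in \eqref{eq:tail} when $w$ is an integer and $R=c_\alpha(w)$.

The first range cannot hold for all $\alpha<1/2$.
Take $d=1$ and $w=m-1$, and let $1-\varphi$ take the values $1/m$ and $1$ with mean $\lambda/m$, where $\lambda>1$.
Then $\Prb(mT\ge w)\to e^{1-\lambda}$, while the binomial tail tends to $(1+\lambda)e^{-\lambda}$.
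The former is larger when $\lambda<e-1$, so \eqref{eq:tail} fails at $w=m-1$ for large $m$ if $e^{2-e}<\alpha<1/2$; here $e^{2-e}\approx0.488$.

\begin{theorem}[The Buehler limit of an arbitrary system]
\label{thm:buehler}
Let $\alpha\le1/e$.
For every binary system and every observation with $mT(x)\ge K(\alpha)$,
\[
c_\alpha(mT(x))\le L_\alpha(x)\le c_\alpha(\lceil mT(x)\rceil).
\]
The two endpoints differ by at most $2/\{\alpha(1-\alpha)m\}$, and they coincide if $mT(x)$ is an integer.
For $1/e<\alpha<1/2$, these conclusions hold when $K(\alpha)\le mT(x)\le m-K(\alpha)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tail}, every $\rvec$ with $G_x(\rvec)>\alpha$ has $f(\rvec)>c_\alpha(mT(x))$.
Proposition~\ref{prop:explicit} gives the upper bound.

For the width, we may take $K\ge2$.
Let $k=\lceil mT(x)\rceil$, $R_0=c_\alpha(k-1)$, $R_1=c_\alpha(k)$ and $b=\Prb(S_{R_0}=k-1)$.
The law $\Be(k,m-k+1)$ has survival probabilities $1-\alpha+b$ and $1-\alpha$ at these two points, and density $(m-k+1)b/(1-R_0)$ at $R_0$.
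Its density is log-concave, so its hazard rate is nondecreasing and
\[
(R_1-R_0)\frac{(m-k+1)b}{1-R_0}\le\log\frac{1-\alpha+b}{1-\alpha}\le\frac b{1-\alpha}.
\]
Markov's inequality for one minus a $\Be(k-1,m-k+2)$ variable gives $\alpha(1-R_0)\le(m-k+2)/(m+1)\le2(m-k+1)/m$.
Combining the two bounds proves the claim.
\end{proof}

\subsection{Coverage and efficiency}
\begin{corollary}[Lindstrom--Madden coverage]
\label{cor:coverage}
Let $\alpha\le1/e$.
In the general model \eqref{eq:model}, $\Prb\{c_\alpha(mT)\le R\}\ge1-\alpha$ whenever $mR\ge2K(\alpha)$.
\end{corollary}
\begin{proof}
If $R\ge c_\alpha(m)$, the limit always covers.
Otherwise let $w$ solve $c_\alpha(w)=R$.
Markov's inequality gives $(1-\alpha)R\le w/(m+1)$, so $w\ge K(\alpha)$.
Noncoverage is the event $mT>w$, and Theorem~\ref{thm:tail} applies.
\end{proof}

\begin{corollary}[Margin of the plug-in ordering]
\label{cor:margin}
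Fix $\alpha<1/2$, a binary system and $\rvec$ with $0<R<1$.
As $m\to\infty$,
\[
\sqrt m\,\{T(X)-L_\alpha(X)\}\longrightarrow\Phi^{-1}(1-\alpha)\sqrt{R(1-R)}
\quad\text{in probability}.
\]
\end{corollary}
\begin{proof}
Since $T\to R$ in probability, Theorem~\ref{thm:buehler} applies with probability tending to one.
The normal approximation to beta quantiles gives the limit.
\end{proof}

\section{A comparison with the binomial law}
\label{sec:comparison}
\subsection{The variance deficit}
It is convenient to count failures.
Assume $m\ge2$ and $0<R<1$, and put
\[
\psi=1-\varphi,\quad p=1-R,\quad q=R,\quad v=pq,\quad\sigma^2=mv,\quad W=m(1-T).
\]
We write $\|\cdot\|$ for the $L^2$ norm.
In this section $C$ denotes an absolute constant.

Let $\psi=p+\sum_{A\ne\emptyset}\psi_A$ be the Hoeffding decomposition.
Thus $\psi_A$ depends only on the coordinates in $A$ and integrates to zero in each of them.
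Put
\[
b_i=\|\psi_i\|,\qquad\rho_i=m/n_i,\qquad u_i=\rho_i\psi_i,\qquad n_A=\prod_{i\in A}n_i.
\]
Both $\psi_i$ and $u_i$ take values in $[-p,q]$.
We have the orthogonal expansion
\begin{equation}
W=mp+\Lambda+N,\qquad
\Lambda=\sum_{i,j}u_i(Z_{ij}),\qquad
N=\sum_{|A|\ge2}\frac m{n_A}\sum_{(j_i)_{i\in A}}\psi_A\bigl((Z_{ij_i})_{i\in A}\bigr).
\label{eq:decomp}
\end{equation}
Define the deficit per row and the total deficit by
\[
\eta=v-\sum_i\rho_ib_i^2,\qquad\delta=m\eta.
\]
Since $\operatorname{Var}\psi\le v$ and $n_A\ge m^{|A|}$,
\begin{equation}
\sum_{|A|\ge2}\|\psi_A\|^2\le v-\sum_ib_i^2\le\eta\le v,\qquad
\operatorname{Var}\Lambda=\sigma^2-\delta,\qquad\|N\|^2\le\eta.
\label{eq:basic}
\end{equation}

From now on, the functions $\psi$, $\psi_A$ and $u_i$ are evaluated on the first row unless another argument is shown.
Let $B$ be Bernoulli with conditional mean $\psi$ given all the data, and put
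\[
Y=p+\sum_iu_i,\qquad\xi=Y-B.
\]
Orthogonality gives
\begin{equation}
\E\xi=0,\qquad\E(B\xi)=-\eta,\qquad\|\xi\|^2\le\eta,\qquad
\Bigl\|B-p-\sum_i\psi_i\Bigr\|^2\le\eta.
\label{eq:xi}
\end{equation}
For the third relation, $\|\xi\|^2=\eta-\sum_i\rho_i(1-\rho_i)b_i^2$.

The next result says that two components cannot both be influential unless the deficit is correspondingly large.

\begin{proposition}[Pair bounds]
\label{prop:pairs}
We have $\sum_{i<l}b_i^2b_l^2\le7\eta$.
If $p\le1/64$, then also
\begin{equation}
\sum_{i\ne l}b_i^2\,\|u_l(1-u_l)\|^2\le Cp\eta.
\label{eq:pairs}
\end{equation}
\end{proposition}
\begin{proof}
A prime denotes an independent copy.
Let $s_i=1-|\E e^{\ii\psi_i}|^2=\E\{1-\cos(\psi_i-\psi_i')\}$.
Since $|\psi_i-\psi_i'|\le1$, we have $\frac{11}{12}b_i^2\le s_i\le b_i^2$, and so $\sum_is_i\le1/4$.
The order-two part of the product $\exp\{\ii(p+\sum_i\psi_i)\}$ has squared norm
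\[
\sum_{i<l}s_is_l\prod_{j\ne i,l}(1-s_j)\ge\frac34\Bigl(\frac{11}{12}\Bigr)^2\sum_{i<l}b_i^2b_l^2.
\]
By \eqref{eq:xi}, this product is within $\sqrt\eta$ in $L^2$ of $e^{\ii B}=1+(e^{\ii}-1)B$.
By \eqref{eq:basic}, the order-two part of $e^{\ii B}$ has norm at most $\sqrt\eta$.
The displayed quantity is therefore at most $4\eta$, which proves the first bound.

Next put $t_l=1-|\E e^{2\pi\ii u_l}|^2=2\E\sin^2\{\pi(u_l-u_l')\}$.
Because $B$ is an integer,
\[
\prod_l(1-t_l)=|\E e^{2\pi\ii\xi}|^2\ge(1-2\pi^2\eta)^2.
\]
As $\eta\le1/64$, it follows that $\sum_lt_l\le C\eta$.
Also $\E\operatorname{dist}(u_l-u_l',\mathbb Z)^2\le t_l/8$.
By the inequalities of Chebyshev and Markov, some value $c$ of $u_l'$ satisfies both $|c|\le2b_l\le1/4$ and $\E\operatorname{dist}(u_l-c,\mathbb Z)^2\le t_l$.
The integer $I$ nearest to $u_l-c$ is zero or one, and $\E I\le\Prb(u_l\ge1/4)\le16b_l^2$.
Since $\E u_l=0$, we obtain $|c|\le16b_l^2+\sqrt{t_l}$.
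Hence
\[
\|u_l(1-u_l)\|^2\le4\|u_l-I\|^2\le C(t_l+b_l^4).
\]
Multiply by $b_i^2$ and sum over $i\ne l$, using $\sum_ib_i^2\le p$ and the first bound.
\end{proof}

We will also use a second-order Efron--Stein bound.
Let $U,X_1,X_2$ be independent and let $F$ be twice continuously differentiable.
The Hoeffding components of $F(U+X_1+X_2)$ that involve both $X_1$ and $X_2$ have total squared norm at most
\begin{equation}
\E\Bigl[X_1^2X_2^2\Bigl\{\int_0^1\!\!\int_0^1F''(U+sX_1+tX_2)\,ds\,dt\Bigr\}^2\Bigr].
\label{eq:es}
\end{equation}
Indeed, subtracting $F(U+X_1)+F(U+X_2)-F(U)$ does not change those components, and \eqref{eq:es} is the squared norm of the difference.

\subsection{A smooth majorant of the tail event}
Define the binomial Stein operator and two functions by
\[
\A g(x)=(m-x)p\,g(x)-xq\,g(x-1),\qquad
J_\pm(x)=\int_{\pm t>0}\frac{e^{(x+1)t}}{(q+pe^t)^{m+1}}\,dt.
\]
The function $J_+$ is finite and increasing for $x<m$, and $J_-$ is finite and decreasing for $x>-1$.
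Integrating the derivative of $e^{xt}(q+pe^t)^{-m}$ in $t$ gives
\begin{equation}
\A J_+(x)=1\quad(x<m),\qquad\A J_-(x)=-1\quad(x>0).
\label{eq:J}
\end{equation}
The substitution $s=pe^t/(q+pe^t)$ gives
\begin{equation}
\frac{J_+(x)}{J_+(x)+J_-(x)}=\Prb\{\Be(x+1,m-x)>p\},\qquad-1<x<m.
\label{eq:ratio}
\end{equation}

Suppose that this ratio equals $\alpha$ at a point $y\in[1/2,m)$.
Choose $\theta_0\in(0,1/2]$ and a smooth function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,\theta_0/2]$ and one on $[\theta_0,\infty)$.
Put
\begin{equation}
g(x)=\{1-\chi(x-y+1)\}(1-\alpha)J_+(x)+\chi(x-y+1)\,\alpha J_-(x),
\label{eq:g}
\end{equation}
omitting a term when its coefficient is zero.
This function is smooth on $\mathbb R$, and it and its derivatives are bounded.

For $-1<x\le y$ we have $(1-\alpha)J_+(x)\le\alpha J_-(x)$.
Thus, for $0\le x\le y$, we have $g(x)\ge(1-\alpha)J_+(x)$ and $g(x-1)=(1-\alpha)J_+(x-1)$.
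For $y<x\le m$, we have $g(x)=\alpha J_-(x)$ and $g(x-1)\le\alpha J_-(x-1)$.
By \eqref{eq:J}, $\A g(x)\ge\one\{x\le y\}-\alpha$ for all real $x\in[0,m]$.
Therefore
\begin{equation}
\Prb(W\le y)-\alpha\le\E\A g(W).
\label{eq:majorant}
\end{equation}

\subsection{An expansion with error proportional to the deficit}
Let $\mathcal F$ be generated by the observations outside the first row, and put
\[
V=\E(W\mid\mathcal F)-p,\qquad V_0=(m-1)p+\sum_i\sum_{j\ge2}u_i(Z_{ij}).
\]
Then $\|V-V_0\|\le\|N\|\le\sqrt\eta$.
Let $\mathcal U$ consist of $V$ and of the variables obtained from $V_0$ by deleting at most two random summands.
Define
\begin{gather*}
H(s)=\E g(V+s),\qquad H_l(s)=\E g\{V_0-u_l(Z_{l2})+s\},\\
M=\max_{1\le r\le3}\sup_x|g^{(r)}(x)|,\qquad
\omega=\max_{r=2,3}\ \sup_{U\in\mathcal U,\,s\in\mathbb R}\|g^{(r)}(U+s)\|.
\end{gather*}

\begin{proposition}[Dimension-free expansion]
\label{prop:expansion}
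For every smooth $g$ with $M<\infty$,
\begin{equation}
-\frac1m\E\A g(W)=\E\{(B-p)H(\xi)\}
+\sum_{i\ne l}\Bigl(1-\frac1{n_l}\Bigr)\E\bigl[\psi_{il}\,u_i\{H_l'(u_l)-H_l'(0)\}\bigr]+\mathcal R,
\label{eq:expansion}
\end{equation}
where $|\mathcal R|\le C\eta\,(Mm^{-1/2}+\omega v^{1/2})$.
\end{proposition}
\begin{proof}
By symmetry within samples, $\E(B\mid W)=W/m$.
Hence
\[
-\frac1m\E\A g(W)=\E\{Bq\,g(W-1)-(1-B)p\,g(W)\}=\E\{(B-p)g(W-B)\}.
\]
We have $W-B=V+\xi+\zeta$, where $\zeta$ collects the terms of $N$ in \eqref{eq:decomp} that use the first row.
Split $\zeta=\zeta_2+\zeta_3$ according to whether $|A|=2$ or $|A|\ge3$.
For a given $A$, the proportion of terms that use the first row is at most $|A|/m$.
Their contribution to $\|\zeta\|^2$ is at most $|A|m^{1-|A|}\|\psi_A\|^2$, so
\[
\|\zeta\|^2\le2\eta/m,\qquad\|\zeta_3\|^2\le3\eta/m^2.
\]

Taylor's theorem gives
\[
|g(V+\xi+\zeta)-g(V+\xi)-\zeta g'(V_0)|\le M|\zeta|\,(|\zeta|+|\xi|+|V-V_0|),
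\]
and the expectation of the right side is at most $CM\eta m^{-1/2}$.
Since $V$ is independent of $(B,\xi)$, the term $g(V+\xi)$ contributes $\E\{(B-p)H(\xi)\}$.
In the remaining term $\E\{(B-p)\zeta g'(V_0)\}$, replace $B-p$ by $\sum_i\psi_i$.
By \eqref{eq:xi}, this costs at most $CM\eta m^{-1/2}$.

After this replacement, a term of $\zeta$ contributes only if it uses exactly one observation of the first row.
For $\zeta_2$, the contribution is
\[
\sum_{i\ne l}\frac{m(n_l-1)}{n_in_l}\,\E\{\psi_i(Z_{i1})\psi_{il}(Z_{i1},Z_{l2})g'(V_0)\}.
\]
This is the sum in \eqref{eq:expansion}, because $\psi_{il}$ integrates to zero in coordinate $l$.

A contributing term of $\zeta_3$ uses observations outside the first row from at least two different samples.
We may therefore replace $g'(V_0)$ by the sum $Q$ of its Hoeffding components that involve at least two samples.
By \eqref{eq:es}, the bound $n_i\|u_i\|^2\le mb_i^2$ and Proposition~\ref{prop:pairs},
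\[
\|Q\|^2\le\omega^2m^2\sum_{i<l}b_i^2b_l^2\le7\omega^2m^2\eta.
\]
As $Q$ is independent of the first row,
$|\E\{\zeta_3Q\sum_i\psi_i\}|\le\|\zeta_3\|\,\|Q\|\sqrt v\le C\eta\,\omega\sqrt v$.
\end{proof}

\section{Proof of the tail inequality}
\label{sec:proof}
Put $y=m-w$.
It suffices to treat $R=c_\alpha(w)$.
If $R$ is smaller, multiplying $\psi$ by a constant in $(0,1)$ raises $R$ to this value and can only increase $\Prb(W\le y)$.
Thus we may assume
\begin{equation}
\Prb\{\Be(y+1,m-y)>p\}=\alpha.
\label{eq:calibration}
\end{equation}

Suppose that Theorem~\ref{thm:tail} is false for some $\alpha$.
Then there is a sequence of models satisfying \eqref{eq:calibration} with
\begin{equation}
m-y\to\infty,\qquad\Prb(W\le y)>\alpha,
\label{eq:false}
\end{equation}
and with $y\to\infty$ if $\alpha>1/e$.
The dimension, kernel, laws and sample sizes may all vary along the sequence, whose index we suppress.
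After passing to a subsequence, either $y\to\infty$ or $y$ has a finite limit.
We obtain a contradiction in each case.
Constants below do not depend on the index, and $o(\eta)$ means a term bounded by $\eta$ times a null sequence; this includes the case $\eta=0$.

\subsection{Many failures}
Suppose that $y\to\infty$, and put $z=\Phi^{-1}(1-\alpha)>0$.
The beta law in \eqref{eq:calibration} is asymptotically normal, so $\sigma\to\infty$ and $(y-mp)/\sigma\to-z$.
Along a subsequence, $\eta/v\to\varepsilon\in[0,1]$.
The summands of $\Lambda$ are bounded by one and $\|N\|\le1/2$.
Lindeberg's theorem and \eqref{eq:basic} show that $(W-mp)/\sigma$ converges to a centered normal law with variance $1-\varepsilon$.
If $\varepsilon>0$, the limit of $\Prb(W\le y)$ is less than $\alpha$, contrary to \eqref{eq:false}.

Assume then that $\varepsilon=0$, and use \eqref{eq:g} with a fixed $\chi$.
Let $\Psi(t)=\log(q+pe^t)-pt$.
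For $0\le r\le3$,
\[
\sigma^{r+1}J_\pm^{(r)}(mp+\sigma x)=\int_{\pm t>0}t^r\exp\{(x+q/\sigma)t-(m+1)\Psi(t/\sigma)\}\,dt.
\]
Since $ve^{-|t|}\le\Psi''(t)\le ve^{|t|}$, the quantity $(m+1)\Psi(t/\sigma)$ tends to $t^2/2$ and is at least $\min(t^2,\sigma|t|)/e$.
The integrals therefore converge, locally uniformly in $x$, to the $r$th derivatives of $\Phi(\pm x)/\Phi'(x)$.
They are also eventually uniformly bounded on any half-line on which $\pm x$ is bounded above.

It follows that $g^{(r)}=O(\sigma^{-r-1})$ outside $[y-1,y]$.
Inside this interval, $(1-\alpha)J_+-\alpha J_-$ is $O(\sigma^{-2})$, because it vanishes at $y$ and its derivative is $O(\sigma^{-2})$.
Thus $M=O(\sigma^{-2})$.
Every $U\in\mathcal U$ is within a constant of $W$ in $L^2$.
By the normal limit, the probability that $U$ lies in a given interval of length one tends to zero, uniformly over $U$ and the interval.
Hence $\omega=o(\sigma^{-2})$.

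We have $|H''|\le\omega$ and $|H_l''|\le\omega$.
By \eqref{eq:xi}, the first term on the right of \eqref{eq:expansion} is $-\eta H'(0)+O(\eta\omega)$.
By Cauchy--Schwarz and Proposition~\ref{prop:pairs}, the second is at most $\omega\sum_{i\ne l}\|\psi_{il}\|b_ib_l\le C\eta\omega$ in absolute value.
Consequently
\begin{equation}
\E\A g(W)=\delta\{H'(0)+o(\sigma^{-2})\}.
\label{eq:gauss}
\end{equation}

Let $Z_*$ be standard normal.
The bounds and convergence above give $\sigma^2H'(0)\to\E g_*'(Z_*)$, where
\[
g_*(x)=\frac{\min\{(1-\alpha)\Phi(x),\,\alpha\Phi(-x)\}}{\Phi'(x)},\qquad
g_*'(x)-xg_*(x)=\one\{x<-z\}-\alpha\quad(x\ne-z).
\]
Multiply the last equation by $x^2-1$ and integrate by parts against the normal density.
This gives $-2\E g_*'(Z_*)=z\Phi'(z)>0$.
Thus \eqref{eq:gauss} is eventually nonpositive, and \eqref{eq:majorant} contradicts \eqref{eq:false}.
This proves the theorem for $1/e<\alpha<1/2$ and leaves only bounded $y$ for $\alpha\le1/e$.

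\subsection{Two comparisons for the Poisson limit}
For $t>0$, put
\[
x_-(t)=\frac t{e^t-1},\qquad x_+(t)=x_-(t)+t=e^tx_-(t).
\]
These functions parametrize $(0,1)$ and $(1,\infty)$, respectively, and $x-\log x$ takes the same value at $x_-(t)$ and $x_+(t)$.
Let $\Ga(s)$ denote a gamma variable with shape $s$ and unit scale.

\begin{proposition}[Gamma comparison]
\label{prop:gamma}
Let $\lambda\ge s\ge1$ and $\Gamma=\Ga(s)/\lambda$.
Suppose that $F\ge0$ is nondecreasing on $(1,\infty)$, that $\E F(\Gamma)<\infty$, and that $F(x_+(t))\le F(x_-(t))$ for all $t>0$.
Then
\[
\E\{F(\Gamma)\mid\Gamma>1\}\le\E\{F(\Gamma)\mid\Gamma<1\},
\]
with strict inequality if $F$ is strictly increasing on $(1,\infty)$.
Moreover, $\Prb\{\Ga(s)>s\}\ge1/e$.
\end{proposition}
\begin{proof}
Express the two parts of the law of $\Gamma$ in the variable $t$.
Differentiating $x_+-\log x_+=x_--\log x_-$ shows that the ratio of the upper density to the lower density is
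\[
e^{-(\lambda-s)t}\,\frac{1-x_-(t)}{x_+(t)-1}=e^{-(\lambda-s)t}\Bigl\{\frac t{x_+(t)-1}-1\Bigr\}.
\]
This is strictly decreasing, because $x_+$ is strictly convex and $x_+(0+)=1$.
So $t$ is stochastically smaller given $\Gamma>1$ than given $\Gamma<1$.
Apply this to $F(x_+(t))$ and then use $F(x_+)\le F(x_-)$.

When $\lambda=s$, the conditional probability of $\Gamma>1$ given $t$ is decreasing in $t$ and does not depend on $s$.
Increasing $s$ multiplies the density of $t$ by a decreasing function.
Hence $\Prb\{\Ga(s)>s\}$ is nondecreasing in $s$, and its value at $s=1$ is $1/e$.
\end{proof}

\begin{proposition}[Strict bound for fractional failures]
\label{prop:poisson}
Let $\nu$ be a Poisson process on $(0,1]$ with intensity $\Pi$, and let $W_*=c+\sum_{a\in\nu}a$ have finite mean $\lambda$, where $c\ge0$.
Suppose that $c>0$ or $\Pi((0,1))>0$.
If $0\le y\le\lambda-1$, then
\[
\Prb(W_*\le y)<\Prb\{\Ga(y+1)>\lambda\}.
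\]
\end{proposition}
\begin{proof}
Denote the right side by $\beta_0$.
If $\Pi=0$, then $W_*=\lambda>y$, so assume $\lambda>c$.
Define
\[
E_x(\nu)=e^{-(\lambda-c)(x-1)}\prod_{a\in\nu}(1-a+ax),\quad
I_+=\int_1^\infty E_x\,dx,\quad I_-=\int_0^1E_x\,dx,\quad\tau=\frac{I_+}{I_++I_-}.
\]
The product is $e^{o(x)}$ as $x\to\infty$, since $\sum a<\infty$.
Thus $I_+$ is finite, and $I_-\le e^\lambda$.
The operator
\[
\mathcal BI(\nu)=(\lambda-c)I(\nu)-\sum_{a\in\nu}a\,I(\nu\setminus a),
\]
in which one point is removed at a time, satisfies $\mathcal BE_x=-\partial_xE_x$.
Hence $\mathcal BI_+=1$ and $\mathcal BI_-=E_0-1$.
For $\beta\in(0,1)$, take $I=\min\{(1-\beta)I_+,\beta I_-\}$.
Then $\mathcal BI\ge1-\beta$ where $\tau\le\beta$, and $\mathcal BI\ge\beta(E_0-1)$ where $\tau>\beta$.
Since $I$ is bounded, the Mecke formula \citep{last2017} gives $\E\mathcal BI=0$.
Therefore
\begin{equation}
\Prb(\tau\le\beta)+\beta\,\E(E_0\one\{\tau>\beta\})\le\beta.
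\label{eq:mecke}
\end{equation}

Now fix a configuration with $W_*\le y$, and write $E_x=x^{W_*}e^{-\lambda(x-1)}F(x)$, where
\[
F(x)=e^{c(x-1-\log x)}\prod_{a\in\nu}(1-a+ax)x^{-a}.
\]
Each factor is nondecreasing for $x>1$, and the exponential factor has equal values at $x_-(t)$ and $x_+(t)$.
For the factor indexed by $a$, the logarithm at $x_-$ minus the logarithm at $x_+$ is
\[
\Delta(a)=at-\log\{1+a(x_+-1)\}+\log\{1-a(1-x_-)\}.
\]
Here $\Delta(0)=\Delta'(0)=\Delta(1)=0$ and $\Delta''$ is decreasing.
Thus $\Delta(a)/a^2$ decreases to zero on $(0,1]$, and $\Delta\ge0$.
Proposition~\ref{prop:gamma} with $s=W_*+1$ gives $\tau\le\Prb\{\Ga(s)>\lambda\}\le\beta_0$, and the first inequality is strict if $c>0$.

If $\Pi((0,1))>0$, then with positive probability $W_*>y$ and no point of $\nu$ equals one.
On this event $E_0>0$, so the event adds a positive amount to one of the two terms in \eqref{eq:mecke} with $\beta=\beta_0$.
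Hence $\Prb(W_*\le y)<\beta_0$.
If $\Pi((0,1))=0$, then $c>0$ and only finitely many configurations have $W_*\le y$.
All of them satisfy $\tau\le\beta$ for some $\beta<\beta_0$, and \eqref{eq:mecke} again gives the result.
\end{proof}

\subsection{Few failures}
Return to \eqref{eq:false}, with $\alpha\le1/e$ and $y\to k<\infty$.
By \eqref{eq:calibration}, $mp\to\lambda$, where $\Prb\{\Ga(k+1)>\lambda\}=\alpha$.
Proposition~\ref{prop:gamma} gives $\lambda\ge k+1$.

\paragraph{Step 1: reduction to a Poisson limit.}
Now $\|N\|^2\le p\to0$.
The summands of $\Lambda$ are independent, centered, lie in $[-p,1]$ and have variances at most $p$, with bounded total variance.
By the limit theory for infinitesimal arrays \citep[Section~28]{billingsley1995}, a subsequence of $W$ converges to an infinitely divisible variable $W_*$ whose L\'evy measure $\Pi$ is carried by $(0,1]$.
Fourth moments are bounded, so $\E W_*=\lambda$.
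Since $W_*\ge0$, it has the form $c+\sum_{a\in\nu}a$ with $c\ge0$ \citep[Section~24]{sato1999}.

By \eqref{eq:false} and the portmanteau theorem, $\Prb(W_*\le k)\ge\alpha$.
Proposition~\ref{prop:poisson} then forces $W_*$ to be Poisson with mean $\lambda$.
In that case $\Prb(W_*\le k)=\Prb\{\Ga(\lfloor k\rfloor+1)>\lambda\}$, so $k$ must be an integer.
Write $\pi_j=\Prb(W_*=j)$, with $\pi_j=0$ for $j<0$.

Dominated convergence shows that $J_+$ and $J_-$ converge, with all derivatives, to
\[
J_+^*(x)=\int_1^\infty t^xe^{-\lambda(t-1)}\,dt,\qquad J_-^*(x)=\int_0^1t^xe^{-\lambda(t-1)}\,dt.
\]
The convergence is uniform on $x\le k+1$ and on $x\ge-1/2$, respectively.
For domination, $(q+pe^t)^{-m-1}$ is bounded for $t<0$ and is eventually at most $Ce^{-(k+3)t}$ for $t>0$.
With $\Gamma=\Ga(k+1)/\lambda$, define for $\theta>-k-1$
\[
D(\theta)=\lambda\{(1-\alpha)J_+^*(k+\theta)-\alpha J_-^*(k+\theta)\}
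=\pi_k^{-1}\E\bigl[\Gamma^\theta(\one\{\Gamma>1\}-\alpha)\bigr],\qquad h=D'(0).
\]
Then $D(0)=0$, and integration by parts gives
\begin{equation}
\lambda D(\theta)-(k+\theta)D(\theta-1)=\lambda\qquad(k+\theta>0).
\label{eq:D}
\end{equation}
In particular $D(1)=1$.
Proposition~\ref{prop:gamma} with $F(x)=x-1-\log x$ gives $D(1)-D(0)-D'(0)<0$, that is, $h>1$.

\paragraph{Step 2: the case $k=0$.}
The ratio \eqref{eq:ratio} equals $q^m$ at zero, and its derivative converges uniformly near zero.
The limiting derivative at zero is $\pi_0h$.
Hence $\alpha=q^m\{1+(h+o(1))y\}$.
On the other hand, \eqref{eq:convex} gives
\[
\Prb(W\le y)\le\frac{\E(1-W)_+}{1-y}\le\frac{q^m}{1-y}.
\]
Since $h>1$ and $y\to0$, this is eventually at most $\alpha$, a contradiction.
Assume from now on that $k\ge1$.

\paragraph{Step 3: the limiting majorant.}
Equation \eqref{eq:D} gives $D(-1)=-\lambda/k$.
Since $x_+x_-=\{t/(2\sinh(t/2))\}^2\le1$, Proposition~\ref{prop:gamma} applies to $F(x)=\log^2x$ and gives $D''(0)<0$.
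Also $D'''>0$, because $\log^3\Gamma$ has the sign of $\one\{\Gamma>1\}-\alpha$.
Thus $D$ is strictly concave on $[-1,0]$, so
\begin{equation}
h<\lambda/k,\qquad\pi_k+\pi_{k-1}D(\theta-1)>\theta\pi_k\quad(0<\theta<1).
\label{eq:concave}
\end{equation}
As $h>1$, we can choose $\theta_0\in(0,1/2]$ with $D(\theta)>\theta$ on $(0,\theta_0]$.
Use this $\theta_0$ and a fixed $\chi$ in \eqref{eq:g}.

The functions $g$ and their derivatives converge uniformly to a smooth function $g_*$ and its derivatives, all bounded.
Hence $\omega\le M=O(1)$.
Moreover $\sup_{U\in\mathcal U}\|U-W\|\to0$.
It follows that $H$ and $H_l$, with their first two derivatives, converge to $H_*(s)=\E g_*(W_*+s)$, uniformly in $s$ and $l$.
We claim that
\begin{equation}
H_*(s)>H_*(0)\quad(-1\le s<0),\qquad H_*'(0)<0,\qquad2H_*'(1)<H_*(1)-H_*(0)<0.
\label{eq:signs}
\end{equation}

To see this, let $\A_*g(x)=\lambda g(x)-xg(x-1)$.
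For an integer $j\ge0$ and $0\le\theta\le1$, the definition of $g_*$ and \eqref{eq:D} give
\[
\alpha+\A_*g_*(j+\theta)=
\begin{cases}
1,&j\le k-2,\\
1-\chi(\theta)D(\theta-1),&j=k-1,\\
\{1-\chi(\theta)\}\{1-D(\theta)\},&j=k,\\
0,&j\ge k+1.
\end{cases}
\]
The Poisson identity $\E\{W_*F(W_*)\}=\lambda\E F(W_*+1)$ gives $\E\A_*g_*(W_*+s)=-sH_*(s-1)$.
Take $s=\theta$ and $s=1+\theta$, and use $\alpha=\sum_{j\le k}\pi_j$, to obtain
\begin{align}
\theta H_*(\theta-1)&=\chi(\theta)\{\pi_k+\pi_{k-1}D(\theta-1)\}+\{1-\chi(\theta)\}\pi_kD(\theta),&&0\le\theta\le1,\label{eq:H0}\\
(1+\theta)H_*(\theta)&=\pi_k+\pi_{k-1}+\pi_{k-2}D(\theta-1),&&\theta_0\le\theta\le1.\label{eq:H1}
\end{align}
Equation \eqref{eq:H0} gives $H_*(0)=\pi_k$ and $H_*(-1)=h\pi_k$.
Together with \eqref{eq:concave} and the choice of $\theta_0$, it proves the first part of \eqref{eq:signs}.
Its derivative at $\theta=1$ gives $H_*'(0)=h\pi_{k-1}-\pi_k<0$.
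Equation \eqref{eq:H1} gives $H_*(1)=(\pi_k+\pi_{k-1})/2<\pi_k$ and
\[
2H_*'(1)=h\pi_{k-2}-H_*(1)<\pi_{k-1}-H_*(1)=H_*(1)-H_*(0).
\]
This proves \eqref{eq:signs}.

\paragraph{Step 4: the expansion.}
For a small constant $c_0>0$, put
\[
\kappa(s)=H_*(0)-H_*(s)-c_0s,\qquad r(x)=\frac{\kappa(x-1)}{x-1},\qquad\gamma=\kappa'(1)-\kappa'(0),
\]
with $r(1)=\kappa'(0)$.
The function $r$ is smooth and bounded.
By \eqref{eq:signs}, we can fix $c_0$ so that
\begin{equation}
r>0\ \text{on }[0,1],\qquad2\kappa'(1)>r(2)>0.
\label{eq:r}
\end{equation}

In \eqref{eq:expansion}, $\mathcal R=o(\eta)$ because $m\to\infty$ and $v\to0$.
By \eqref{eq:xi} and Taylor's theorem, $p\,\E\{H(\xi)-H(0)\}=O(p\eta)$.
The same argument applied to $H-H_*$ shows that the first term on the right of \eqref{eq:expansion} equals
\[
\E[B\{H_*(\xi)-H_*(0)\}]+o(\eta)=-\E\{B\kappa(\xi)\}+c_0\eta+o(\eta).
\]
Uniformly in $l$ and $|u|\le1$,
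\[
(1-1/n_l)\{H_l'(u)-H_l'(0)\}=-\gamma u+O(|u(1-u)|)+o(1)|u|.
\]
By Cauchy--Schwarz, \eqref{eq:basic} and Proposition~\ref{prop:pairs}, the two error terms contribute $o(\eta)$ to the sum in \eqref{eq:expansion}.
With $\Theta=\sum_{i<l}\E(\psi_{il}u_iu_l)$, we conclude that
\begin{equation}
\frac1m\E\A g(W)=\E\{B\kappa(\xi)\}+2\gamma\Theta-c_0\eta+o(\eta).
\label{eq:local}
\end{equation}

\paragraph{Step 5: cancellation of the interaction term.}
The term $\Theta$ can have the same order as $\eta$, as it does for a series system, so it has to be cancelled.
Choose a smooth function $F$, constant near each of $\pm\infty$, such that
\begin{gather*}
F(0)=0,\quad F'(0)>0,\quad xF(x)>0\ \ (x\ne0),\\
F\le r\ \text{on }(-\infty,1],\quad F\ge r\ \text{on }[1,\infty),\quad F(2)=2\kappa'(1).
\end{gather*}
This is possible by \eqref{eq:r}.
Take $F(x)=x$ near zero, $F=r$ near one and $F=2\kappa'(1)$ near two.
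Elsewhere take a large negative constant on $(-\infty,0)$, a small positive constant on $(0,1)$ and a large positive constant on $(1,\infty)$, and join the pieces by a partition of unity.

Considering $B=0$ and $B=1$ separately gives $B\kappa(\xi)\le\xi F(Y)$.
Put $\psi_{\ge2}=\sum_{|A|\ge2}\psi_A$.
Since $B$ has conditional mean $\psi$,
\begin{equation}
\E\{B\kappa(\xi)\}\le-\sum_i(1-\rho_i)\E\{\psi_iF(Y)\}-\E\{\psi_{\ge2}F(Y)\}.
\label{eq:dual}
\end{equation}

For the first sum, let $U=Y-u_i$, which is independent of $u_i$ and satisfies $\E U^2\le p$.
We have $F(U+u)-F(U)=F(u)+O(|Uu|)$, and $uF(u)\ge c_1u^2$ on $[-1,1]$ for some $c_1>0$.
Thus
\[
\rho_i\E\{\psi_iF(Y)\}=\E[u_i\{F(U+u_i)-F(U)\}]\ge(c_1-C\sqrt p)\|u_i\|^2.
\]
This is eventually nonnegative for every $i$.

For the last term of \eqref{eq:dual}, put $\widetilde F(x)=F(x)-\gamma x^2$ and note that $\E(\psi_{\ge2}Y^2)=2\Theta$.
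The values $F(0)=0$, $F(1)=\kappa'(0)$ and $F(2)=2\kappa'(1)$ give
\[
\int_0^1\!\!\int_0^1\widetilde F''(s+t)\,ds\,dt=\widetilde F(2)-2\widetilde F(1)+\widetilde F(0)=0.
\]
Since $\widetilde F''$ is Lipschitz, for $U=Y-u_i-u_l$ we have
\[
\Bigl|\int_0^1\!\!\int_0^1\widetilde F''(U+su_i+tu_l)\,ds\,dt\Bigr|\le C(|U|+|1-u_i|+|1-u_l|).
\]
By \eqref{eq:es}, $\E U^2\le p$ and Proposition~\ref{prop:pairs}, the components of $\widetilde F(Y)$ of order at least two have total squared norm at most
\[
C\sum_{i\ne l}b_i^2\{p\,b_l^2+\|u_l(1-u_l)\|^2\}\le Cp\eta.
\]
As $\|\psi_{\ge2}\|^2\le\eta$, it follows that $\E\{\psi_{\ge2}F(Y)\}=2\gamma\Theta+o(\eta)$.

Inequality \eqref{eq:dual} now gives $\E\{B\kappa(\xi)\}+2\gamma\Theta\le o(\eta)$.
By \eqref{eq:local}, $\E\A g(W)\le\delta\{-c_0+o(1)\}$, which is eventually nonpositive.
Then \eqref{eq:majorant} contradicts \eqref{eq:false}.
This completes the proof of Theorem~\ref{thm:tail}.\qed

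\section{Numerical illustrations}
\label{sec:numerical}
\paragraph{An enclosure for any number of components.}
In the opening example, $m=50$, $mT=48$ and $\alpha=0.1$.
At $R=0.889$ we have $\E(S_R-47)_+\approx0.096$, and at $R=0.898$ we have $\Prb(S_R\ge48)\approx0.104$.
Proposition~\ref{prop:explicit} therefore gives $0.889\le L_\alpha\le0.898$ for every binary system with these two summaries.
This statement does not depend on $K$.
Theorem~\ref{thm:buehler} shows that, with two equivalent failures and $m\ge K(0.1)+2$, the Buehler limit of every such system is exactly $c_{0.1}(m-2)$.

\paragraph{A small series system.}
For $n=(6,8)$, $x=(4,7)$ and $\alpha=0.1$, \citet{li2026} certifies $L_\alpha\approx0.3151$.
Here $mT=3.5$, and $c_\alpha(3.5)\approx0.264$ and $c_\alpha(4)\approx0.333$.
The bracket thus holds in this case, although we have not proved it for samples this small.

\paragraph{The bridge network.}
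Consider the five-edge bridge with equal sample sizes and all $r_i=0.9$.
Then $R=0.97848$, and $\partial f/\partial r_i$ equals $0.1062$ for the four outer edges and $0.0162$ for the cross edge.
The asymptotic standard deviation of $\sqrt m\,T$ is
\[
\Bigl\{\sum_i(\partial f/\partial r_i)^2r_i(1-r_i)\Bigr\}^{1/2}\approx0.064,
\]
whereas the margin in Corollary~\ref{cor:margin} uses $\sqrt{R(1-R)}\approx0.145$.
Asymptotically, the exactly computed plug-in Buehler limit needs about five times as many tests as a delta-method limit to reach the same margin.

\section{Concluding remarks}
\label{sec:conclusion}
For $\alpha\le1/e$ and $mT\ge K(\alpha)$, the plug-in Buehler limit of any binary system is determined to within one test outcome by $T$ and $m$.
A least favorable configuration, up to that rounding, makes the least tested component decide the state of the system.
The only structural computation left is the evaluation of $T$, and any lower bound on $T$ can be used in its place for the lower endpoint.

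Two limitations remain.
The proof does not give a value of $K(\alpha)$, so a numerical guarantee at a specified sample size still rests on Proposition~\ref{prop:explicit} or on subdivision.
We know no counterexample to \eqref{eq:tail} with $\alpha\le1/e$, and whether the threshold can be dropped is open.
The result is also specific to the plug-in ordering.
Corollary~\ref{cor:margin} shows that a limit whose margin benefits from redundancy must order the data differently, and general certification methods remain necessary for such orderings.

\end{document}
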